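# On the Hidden Additivity of Moral Hazard

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when the non-additivity and non-convexity of moral hazard problems are due only to the way outputs and deviations are labeled. If the signal is effort plus noise, then indexing the contract by the noise makes the finite horizon problem additively separable. If the second derivative of the effort cost is log-concave, it also makes the global incentive constraints convex, for every noise distribution. With concave payoffs, a compact convex choice set and i.i.d. noise with a positive density, the recursive dual then gives the primal value. It needs neither lotteries, nor the first-order approach, nor an assumed saddle point.

We prove a converse for regular one period models with monotone likelihood ratios and a strictly increasing cost that is bounded below. Such a model can be made additive by relabeling if and only if it is a location model. It can be made convex if and only if, in addition, the second derivative of its cost is log-concave.

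## 1 Introduction

Messner, Pavoni, and Sleet (2011), henceforth MPS, show that the dual of an additively separable problem satisfies a Bellman equation whose state summarizes past multipliers. Their example of a problem outside this class is dynamic moral hazard. There effort determines the probabilities that weight future utilities, so the dual state depends on past efforts as well as on past multipliers. MPS recover the primal value by assuming that the Lagrangian has a saddle point. They give no primitive conditions for this assumption.

We ask whether the non-additivity is intrinsic. Their formulation labels a history by its outputs and a deviation by the effort that the agent switches to. One could instead label a history by how far output departed from what the recommendation predicted, and a deviation by how far effort departed from the recommendation. More generally, outputs could be relabeled in any way that depends on recommended effort. When does some relabeling make the problem additive, and when does it make it convex? Our answer has three parts.

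1. *Additivity and convexity.* Suppose that signals are linear in current and past efforts plus noise with an arbitrary joint law. Indexed by the noise, the incentive constraints are additively separable. They are also convex if the effort cost $c$ has a log-concave second derivative and effort is measured by its marginal cost. This covers multiplicative noise with isoelastic cost. It also covers additive noise with cost $x^p$, $p\ge2$, when the agent can freely lower the signal. The agent's own problem need not be concave. If the principal's payoff and choice set are concave and convex in the new variables, randomized contracts have no value.

2. *Exactness of the recursive dual.* Suppose, in addition, that effort has no lagged effects, the noise is i.i.d. with a positive density and the choice set is compact. Then the dual state depends only on multipliers and noise, and the primal, sequential dual and recursive dual values coincide. Under strict concavity, nearly optimal dual policies generate contracts that converge to the unique optimum.

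3. *A converse.* Consider smooth one period models with strictly monotone likelihood ratios, regularly implementable efforts and a strictly increasing cost that is bounded below. Among these, the conditions in the first part are necessary. No relabeling gives additivity outside of location models, and none gives convexity without log-concavity of $c''$.

The relabeling affects the value of the dual. We give an example in which the Lagrangian of MPS has a duality gap and the relabeled one does not. Throughout, effort is a continuous scalar and the horizon is finite. Our model is thus the continuous counterpart of the finite model in MPS.

Section 2 collects two preliminary results. Section 3 relabels the problem and Section 4 develops its recursive dual. Section 5 states the converse, which is proved in the Appendix. Section 6 compares our formulation with existing ones.

**Literature** Grossman and Hart (1983) observed that the principal's problem is convex in utilities for a *fixed* effort. The joint choice of effort and utilities has been handled in two main ways.

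i) The first-order approach replaces the incentive constraints with the agent's first-order condition. Its justifications restrict the output distribution and preferences (Rogerson (1985), Jewitt (1988)), or combine weaker restrictions with a high reservation utility (Azevedo and Wolff (2026)). Mele (2014) relies on it to extend the method of Marcet and Marimon (2019) to moral hazard. Jewitt, Kadan, and Swinkels (2008) and Chade and Swinkels (2020) use it to study convexity of the cost of inducing effort. We retain every incentive constraint.

ii) Lotteries make the problem linear (Phelan and Townsend (1991)). Bloise and Siconolfi (2022) and Shen, Kübler, and Zhou (2026) connect multiplier recursions, including that of Pavoni, Sleet, and Messner (2018), to lottery problems. We obtain a convex problem in deterministic contracts.

Writing a contract in terms of noise is a familiar device. See Sannikov (2008) and, for an agent who observes the noise before acting, Edmans and Gabaix (2011). One step of our converse is a version of Lindley's (1958) characterization of location families. Figalli, Kim, and McCann (2011) determine when screening is a convex program. To our knowledge, the corresponding characterization for moral hazard and the role of log-concavity of $c''$ are new.

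## 2 Background Theory

### 2.1 Effort costs

**Assumption 1.** *The cost $c:\mathbb R\to\mathbb R_+$ has derivative $c'(x)=\int_{-\infty}^x\kappa(s)\,ds$. The function $\kappa$ is log-concave and, for some $x_0\in[-\infty,\infty)$, is zero below $x_0$ and positive above it.*

One example is $c(x)=\max\{x,0\}^p$ with $p\ge2$. Here negative effort is free disposal of the signal. Another is $c(x)=e^{\gamma x}$ with $\gamma>0$. If $x$ is log effort and the signal is log output, this is the model with multiplicative noise and isoelastic cost.

Let $X_+=[x_0,\infty)\cap\mathbb R$ and $\Theta=c'(X_+)$. Let $\chi:\Theta\to X_+$ be the inverse of $c'$. For $d\in\mathbb R$ define
$$
C(\theta):=c(\chi(\theta)),\qquad D_d(\theta):=c(\chi(\theta)+d)-c(\chi(\theta)).
$$
Thus $D_d(\theta)$ is the cost of exceeding by $d$ the effort whose marginal cost is $\theta$.

**Lemma 1.** *Under Assumption 1, $C$ is convex and $D_d$ is concave for every $d\in\mathbb R$.*

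*Proof.* At $x=\chi(\theta)>x_0$ we have $\chi'(\theta)=1/\kappa(x)$. Hence
$$
D_d'(\theta)=\int_0^d\frac{\kappa(x+s)}{\kappa(x)}\,ds,\qquad C'(\theta)=\int_{-\infty}^0\frac{\kappa(x+s)}{\kappa(x)}\,ds .
$$
By log-concavity, the integrand is nonincreasing in $x$ for $s>0$ and nondecreasing for $s<0$. When $d<0$ the first integral is negatively oriented. So $D_d'$ is nonincreasing for either sign of $d$, while $C'$ is nondecreasing. Continuity covers the endpoint $\theta=0$, if present. □

The units matter. As a function of effort itself, $c(x+d)-c(x)$ is concave for all $d$ of both signs only if $c$ is quadratic.

### 2.2 Minimax

**Lemma 2** (Fan (1953))**.** *Let $\mathcal A$ be a non-empty compact convex subset of a Hausdorff topological vector space and $\mathcal M$ a non-empty convex set. Suppose that $\mathscr L:\mathcal A\times\mathcal M\to\mathbb R$ is concave and upper semicontinuous in its first argument and convex in its second. Then $\max_{\mathcal A}\inf_{\mathcal M}\mathscr L=\inf_{\mathcal M}\max_{\mathcal A}\mathscr L$.*

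## 3 Moral Hazard in Noise Coordinates

### 3.1 The model

There are $T$ periods and a common discount factor $\beta\in(0,1]$. An agent privately chooses efforts $x_t\in\mathbb R$, and both he and a principal observe the signals
$$
s_t=\sum_{j\le t}b_{tj}x_j+\varepsilon_t. \tag{1}
$$
The constants $b_{tj}$ and the joint law of $\varepsilon=(\varepsilon_1,\dots,\varepsilon_T)$ are arbitrary. So effort may have lasting effects, and the noise may include an ability that neither party knows. Superscripts denote histories, and all functions of histories are Borel.

A *contract* specifies recommended efforts $x_t(s^{t-1})\in X_+$ and utilities from wages $u_t(s^t)$. A *strategy* specifies actual efforts $\hat x_t(s^{t-1})\in\mathbb R$. The agent maximizes $E\sum_t\beta^{t-1}[u_t-c(\hat x_t)]$. A contract is *incentive compatible* if obedience is optimal. It is *feasible* if obedience also gives the agent at least $\bar y$.

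The principal maximizes $E\sum_t\beta^{t-1}[R(x_t)-h(u_t)]$ over feasible contracts. Here $R$ is expected revenue and $h$ is the wage needed to deliver a given utility. Denote her value by $V^*$.

We describe her choices by the marginal cost $\theta_t=c'(x_t)$ and the net utility $z_t=u_t-c(x_t)$. Her period payoff is then
$$
r(\theta,z):=R(\chi(\theta))-h(z+C(\theta)).
$$
Restrictions on these choices are given by a set $Z\subset\Theta\times\mathbb R$. Each contract must keep $(\theta_t,z_t)$ in some compact subset of $Z$.

**Assumption 2.** *$Z$ is convex and $r$ is continuous and concave on $Z$.*

*Remark 1.* Let $h$ be continuous, convex and nondecreasing on an interval $U$, and let $R\circ\chi$ be continuous and concave. The latter holds for $R(x)=x$ with the power costs above, and for $R(x)=e^x$ with $c(x)=e^{\gamma x}$, $\gamma\ge1$. By Lemma 1, Assumption 2 then holds for any convex $Z$ on which $z+C(\theta)\in U$.

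The full set $\{z+C(\theta)\in U\}$ is convex in two cases. The first is when $U$ is unbounded below, as with logarithmic utility. The second is when $c$ is exponential, so that $C$ is linear, and this case allows limited liability. With other costs, limited liability generally makes this set non-convex, and we cover it only for $T=1$ (Remark 2). □

### 3.2 The relabeled problem

Given a contract, define the *perceived noise*
$$
\eta_t:=s_t-\sum_{j\le t}b_{tj}\,x_j(s^{j-1}).
$$
The sum depends only on $s^{t-1}$. So $s^t\mapsto\eta^t$ is a Borel bijection that can be inverted one date at a time, and the contract can be written as
$$
a=\big(\theta_t(\eta^{t-1}),\,z_t(\eta^t)\big)_{t=1}^T .
$$
Conversely, any such $a$ with values in a compact subset of $Z$ defines a contract through $s_t=\eta_t+\sum_{j\le t}b_{tj}\chi(\theta_j(\eta^{j-1}))$.

Similarly, under any strategy $\varepsilon^t\mapsto s^t$ is a Borel bijection. The departures $d_t=\hat x_t-x_t$ can therefore be written as functions $d_t(\varepsilon^{t-1})$. Every such sequence of functions comes from a strategy, because the agent can compute past noise from signals and his own efforts. By (1), the principal then perceives
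$$
\eta^d_t=\varepsilon_t+\sum_{j\le t}b_{tj}\,d_j(\varepsilon^{j-1}). \tag{2}
$$
The essential point is that (2) does not involve the contract.

A *random contract* is a jointly Borel family of contracts $a^\omega$ with values in a common compact subset of $Z$, where $\omega$ is independent of $\varepsilon$. The agent is told his current recommendation, and may be told more about $\omega$. Feasibility is defined as before.

**Proposition 1.** *Let Assumptions 1 and 2 hold.*

*(i) (Additivity) A contract is incentive compatible if and only if, for every $d=(d_t(\varepsilon^{t-1}))_{t}$,*
$$
\sum_{t=1}^T\beta^{t-1}E\Big[z_t(\varepsilon^t)-z_t(\eta^{d,t})+D_{d_t}\big(\theta_t(\eta^{d,t-1})\big)\Big]\ge0. \tag{3}
$$
*The $t$-th summand involves only the date $t$ choices $(\theta_t,z_t)$.*

*(ii) (Convexity) The feasible set is convex in $a$ and the principal's objective is concave.*

*(iii) (No lotteries) If a random contract is feasible, then so is its average $E_\omega a^\omega$. The average gives the agent the same payoff and the principal at least as much.*

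*Proof.* (i) Under $d$, the agent's period payoff is
$$
u_t-c(x_t+d_t)=z_t(\eta^{d,t})-D_{d_t}(\theta_t(\eta^{d,t-1})).
$$
This is bounded above, so its expectation is well defined. Obedience corresponds to $d=0$ and $\eta^d=\varepsilon$. Comparing the two payoffs gives (3).

(ii) For fixed $d$, the points at which $z_t$ and $\theta_t$ are evaluated in (3) do not depend on $a$. The left side is linear in $z$ and, by Lemma 1, concave in $\theta$. The participation constraint $E\sum_t\beta^{t-1}z_t(\varepsilon^t)\ge\bar y$ is linear. The objective is $E\sum_t\beta^{t-1}r(\theta_t(\varepsilon^{t-1}),z_t(\varepsilon^t))$, which is concave.

(iii) The agent can add $d_t(\varepsilon^{t-1})$ to each recommendation without knowing $\omega$. So (3) holds on average over $\omega$. By Fubini's theorem, Jensen's inequality and Lemma 1, it holds for $E_\omega a^\omega$. The payoff comparisons follow from linearity and from the concavity of $r$. □

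*Remark 2.* Let $T=1$, let Assumption 1 hold and let $h$ be convex. Adding a constant to $z$ does not affect (3), so we may use $(\theta,u)$ as variables. The participation constraint $Eu-C(\theta)\ge\bar y$ is convex, as is any interval restriction on $u$. Hence the infimum expected wage needed to induce an effort is convex in $\theta$, with or without limited liability.

If $x_0$ is finite, this cost is least at $\theta=0$, because a constant wage induces $x_0$. It is therefore nondecreasing in $\theta$, and so convex in effort whenever $c'$ is convex. In particular, for $c(x)=\max\{x,0\}^p$ with $p\ge2$, the Grossman–Hart cost function is convex in effort for every noise distribution and every concave utility of wages. □

## 4 The Recursive Dual

We now specialize to a repeated problem.

**Assumption 3.** *Signals are $s_t=x_t+\varepsilon_t$, where the $\varepsilon_t$ are i.i.d. with density $f>0$ on $\mathbb R$. The set $Z$ is compact and a feasible contract exists.*

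### 4.1 The Lagrangian

Write $E_t$ for expectation given $\varepsilon^t$. Let $y_t=E_{t-1}\sum_{j\ge t}\beta^{j-t}z_j$ be the agent's continuation utility, with $y_{T+1}=0$. For $d\in\mathbb R$, let $\ell_d(\varepsilon)=1-f(\varepsilon-d)/f(\varepsilon)$ and
$$
G_t^d:=D_d(\theta_t)+E_{t-1}\big[\ell_d(\varepsilon_t)(z_t+\beta y_{t+1})\big].
$$
Incentive compatibility is equivalent to
$$
G^d_t\ge0\quad\text{a.s., for all } t \text{ and all } d\in\mathbb R. \tag{4}
$$
To see this, note that $G_t^d$ is continuous in $d$, so the null set in (4) can be chosen independently of $d$. Under any deviation, $\eta_t$ has conditional density $f(\cdot-d_t)$, so $\eta$ and $\varepsilon$ have the same null sets. By telescoping, the left side of (3) equals $E\sum_t\beta^{t-1}G_t^{d_t}(\eta^{t-1})$. Thus (4) implies (3). If (4) fails for some $t$ and $d$, then deviating by $d$ only at $t$ and only on the event $\{G_t^d<0\}$ is profitable.

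Let $\Lambda$ be the set of finitely supported non-negative families $\lambda=(\lambda^d)_{d\in\mathbb R}$. Write $\ell_\lambda=\sum_d\lambda^d\ell_d$ and $D_\lambda=\sum_d\lambda^dD_d$. A *multiplier plan* $m$ consists of a number $\mu_1\ge0$ and bounded functions $\lambda_t(\varepsilon^{t-1})\in\Lambda$, all supported on one finite set, which may depend on $m$. It defines dual states by
$$
\mu_{t+1}=\mu_t+\ell_{\lambda_t}(\varepsilon_t). \tag{5}
$$
Unlike the law of motion in Section 6 of MPS, (5) contains no primal variable.

Attach $\mu_1$ to the participation constraint and $\beta^{t-1}\lambda_t$ to (4). Collecting terms gives the Lagrangian
$$
\mathscr L(a,m)=E\sum_{t=1}^T\beta^{t-1}\big[r(\theta_t,z_t)+\mu_{t+1}z_t+D_{\lambda_t}(\theta_t)\big]-\mu_1\bar y .
$$
The sequential dual value is $W^*=\inf_m\sup_a\mathscr L(a,m)$.

### 4.2 Values and policies

Define the one period dual return
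$$
M(\mu,\lambda):=\max_\theta\Big\{D_\lambda(\theta)+E\max_{z:(\theta,z)\in Z}\big[r(\theta,z)+(\mu+\ell_\lambda(\varepsilon))z\big]\Big\},
$$
where $\theta$ ranges over the projection of $Z$. Both maximizations are scalar and concave. The *recursive dual problem* is
$$
W_t(\mu)=\inf_{\lambda\in\Lambda}\big\{M(\mu,\lambda)+\beta E\,W_{t+1}(\mu+\ell_\lambda(\varepsilon))\big\},\qquad\mu\in\mathbb R, \tag{6}
$$
with $W_{T+1}=0$. Its value is $W^R:=\inf_{\mu\ge0}\{W_1(\mu)-\mu\bar y\}$.

A contract is *generated* by a plan $m$ if it attains the maxima in $M(\mu_t,\lambda_t)$ after every history. Such a contract exists by the measurable maximum theorem. The *residual* of $m$ measures how far the plan is from attaining the infima in the recursive problem:
$$
\Delta(m):=\big[W_1(\mu_1)-\mu_1\bar y-W^R\big]+E\sum_{t=1}^T\beta^{t-1}\big[M(\mu_t,\lambda_t)+\beta E_{t-1}W_{t+1}(\mu_{t+1})-W_t(\mu_t)\big].
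$$
Every bracket is non-negative.

**Proposition 2.** (Values) *Under Assumptions 1–3, an optimal contract exists, each $W_t$ is finite and Lipschitz, and*
$$
V^*=W^R=W^*,\qquad\inf_m\Delta(m)=0.
$$

*Proof.* Fix an incentive compatible contract and let $J_t$ be the principal's continuation payoff. We claim that, almost surely, $J_t+\mu y_t\le W_t(\mu)$ for all $\mu$. Suppose that this holds at $t+1$ and that $W_{t+1}$ is finite and Lipschitz. For $\lambda\in\Lambda$, put $\mu'=\mu+\ell_\lambda(\varepsilon_t)$. By (4),
$$
\begin{aligned}
J_t+\mu y_t&\le J_t+\mu y_t+\sum_d\lambda^dG_t^d\\
&=D_\lambda(\theta_t)+E_{t-1}\big[r(\theta_t,z_t)+\mu'z_t\big]+\beta E_{t-1}\big[J_{t+1}+\mu'y_{t+1}\big]\\
&\le M(\mu,\lambda)+\beta E\,W_{t+1}(\mu').
\end{aligned}
$$
This gives the claim at $t$. It also shows that $W_t$ is finite. Since $W_t$ is an infimum of uniformly Lipschitz functions, it is Lipschitz. Applying the claim at $t=1$ to feasible contracts gives $V^*\le W^R$.

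Next, for fixed $m$ the Lagrangian is maximized history by history, by any generated contract. Telescoping the definition of $\Delta$ gives
$$
\max_a\mathscr L(a,m)=E\sum_t\beta^{t-1}M(\mu_t,\lambda_t)-\mu_1\bar y=W^R+\Delta(m). \tag{7}
$$
Hence $W^R\le W^*$.

Finally, identify contracts that agree almost surely. They form a bounded, closed and convex subset of a product of $L^2$ spaces, and this set is weakly compact. The function $\mathscr L(\cdot,m)$ is concave by Lemma 1 and Assumption 2. It is norm continuous by dominated convergence, since each $\mu_t$ is integrable. It is therefore weakly upper semicontinuous. Also, $\mathscr L$ is affine in $m$.

By (4), $\inf_m\mathscr L(a,m)$ is the principal's payoff if $a$ is feasible and is $-\infty$ otherwise. Lemma 2 now gives the existence of an optimum and $V^*=W^*$. Then (7) gives $\inf_m\Delta(m)=0$. □

**Proposition 3.** (Policies) *Let Assumptions 1–3 hold and let $r$ be strictly concave. Then the optimal contract $a^*$ is almost surely unique. If $\Delta(m_n)\to0$, the contracts generated by $m_n$ converge to $a^*$ in mean square. If $r$ is strongly concave with modulus $\rho$, the contract $a$ generated by any plan $m$ satisfies*
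$$
E\sum_t\beta^{t-1}|a_t-a_t^*|^2\le4\Delta(m)/\rho .
$$

*Proof.* Uniqueness follows from Proposition 1(ii). Let $a$ be generated by $m$ and put $\bar a=(a+a^*)/2$. Apart from $r$, the terms of $\mathscr L$ are concave, and $\mathscr L(\bar a,m)\le\mathscr L(a,m)$. So
$$
E\sum_t\beta^{t-1}\big[2r(\bar a_t)-r(a_t)-r(a_t^*)\big]\le\mathscr L(a,m)-\mathscr L(a^*,m)\le\Delta(m).
$$
The last inequality uses (7), $W^R=V^*$ and $\mathscr L(a^*,m)\ge V^*$.

By compactness and strict concavity, the bracket is bounded away from zero whenever $|a_t-a_t^*|$ is. This gives convergence in probability and hence, as $Z$ is bounded, in mean square. Under strong concavity the bracket is at least $\rho|a_t-a^*_t|^2/4$. □

*Remark 3.* Under the assumptions of Proposition 3, a contract is optimal if and only if it is a limit of generated contracts with vanishing residuals. We do not claim that the infimum in (6) is attained. A multiplier on the agent's first-order condition, for example, arises as a limit of large multipliers on small deviations. Nor need generated contracts be exactly feasible before the limit. □

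## 5 Which Problems Can Be Relabeled

We now start from a general one period technology. Effort $e$ lies in an open interval $E$ and costs $k(e)$. Output lies in an open interval $S$ and has density $\pi(s|e)$. For a bounded utility schedule $v$, let $U(v,e)=\int v(s)\pi(s|e)\,ds$.

**Assumption 4.**

*(i) The density $\pi$ is positive, and $\pi$ and $\pi_e=\partial\pi/\partial e$ are jointly continuous. The map $e\mapsto\pi(\cdot|e)$ is twice continuously differentiable into $L^1(S)$. The score $q_e=\pi_e/\pi$ is strictly increasing in $s$.*

*(ii) The cost $k$ is twice continuously differentiable and bounded below, with $k'>0$.*

*(iii) For each $e$ there is a bounded $v_e$ with $U(v_e,\hat e)\le U(v_e,e)-\min\{(\hat e-e)^2,1\}$ for all $\hat e\in E$.*

Part (iii) says that each effort would be a strict, non-degenerate best response to some schedule if effort were free.

Let $K(e)\subset L^\infty(S)$ be the set of schedules for which $e$ maximizes $U(v,\cdot)-k$. A *relabeling* is a family of measure space isomorphisms $\tau_e$ from $(0,1)$, with Lebesgue measure, to $S$, with density $\pi(\cdot|e)$. No monotonicity or continuity is required. Under a relabeling, the agent's expected utility and the principal's expected wage are integrals against a measure that does not depend on effort. Put $\tilde K(e)=\{v\circ\tau_e:v\in K(e)\}$.

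**Definition 1.** A relabeling is *additive* if there are functions $m_i\in L^1(0,1)$ and $g_i:E\to\mathbb R$, with $i$ in an arbitrary index set, such that for all $e$,
$$
\tilde K(e)=\Big\{v: g_i(e)+\int_0^1 m_iv\ge0\ \text{ for all } i\Big\}.
$$
It is *convex* if $\{(\theta(e),v):e\in E,\ v\in\tilde K(e)\}$ is convex for some homeomorphism $\theta$ of $E$ onto an interval.

**Definition 2.** The model is a *location model* if there are increasing $C^1$ diffeomorphisms $x:E\to\mathbb R$ and $\psi:S\to\mathbb R$ such that the law of $\psi(s)-x(e)$ under $\pi(\cdot|e)$ does not depend on $e$. Its cost in location units is $c=k\circ x^{-1}$.

An additive relabeling gives the constraints the form assumed by MPS, with effort as the first choice and the utility schedule as the second.

**Proposition 4.** *Let Assumption 4 hold.*

*(i) An additive relabeling exists if and only if the model is a location model.*

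*(ii) A convex relabeling exists if and only if it is a location model in which $c$ has a positive, log-concave second derivative.*

*Proof.* See Appendix. □

*Remark 4.* In this class, a problem that can be made convex can also be made additive. The reverse is false. With lognormal multiplicative noise and $k(e)=e+e^2$ on $(0,\infty)$, we have $c''(x)=e^x+4e^{2x}$, which is not log-concave. Proposition 4 concerns the whole set of incentive compatible pairs, so particular problems outside the class may still have no duality gap. Costs with free disposal violate $k'>0$ and are covered only by Sections 3 and 4. □

## 6 Comparison with Existing Formulations

Both of the following examples have
$$
T=1,\quad c(x)=\tfrac12\max\{x,0\}^2,\quad h(u)=u^2,\quad R(x)=Ax,\quad\bar y=8,
$$
and $Z=[0,4]\times[0,16]$. Here $\theta=x$ and $r$ is strictly concave, so Propositions 2 and 3 apply.

Let $q=-f'/f$ and $I=Eq^2$. The first-order approach replaces (3) with $E[zq]=x$. For given $x$, the Cauchy–Schwarz inequality bounds the payoff in that relaxed problem by
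$$
P(x)=Ax-(8+x^2/2)^2-x^2/I,
$$
with equality only at $z=8+xq/I$.

**Example 1.** [A gap under the original labels] Let the noise be logistic, so that $q(\varepsilon)=\tanh(\varepsilon/2)$ and $I=1/3$. Let $A=23$. Then $P$ is maximized at $x=1$.

The function $g(d)=3Eq(\varepsilon+d)$ is increasing, with $g(0)=0$, $g'(0)=1$ and $|g''|\le3\max|q''|=1/\sqrt3$. Suppose that effort $x$ is recommended and $z=8+3wq$, with $0\le w\le1.1$. The gain from switching to effort $x+d\ge0$ is
$$
wg(d)-xd-d^2/2\le(w-x)d-d^2/6. \tag{8}
$$
Negative efforts are worse than zero effort. So the contract with $w=x=1$ is incentive compatible, and $V^*=P(1)$.

The Lagrangian of MPS attaches one multiplier to each *target* effort $\hat x$, whatever effort is recommended. Consider the two contracts with $x=1\pm\delta$ and $w=x-\delta/3$, where $0<\delta\le0.1$. Both give the agent $8$. By (8), the gain from a target $\hat x=1+n\ge0$, averaged over the two, is at most
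$$
-\frac{\delta n}{3}-\frac{n^2+\delta^2}{6}=-\frac{(n+\delta)^2}{6}\le0 .
$$
Their average payoff to the principal is $V^*+2\delta-O(\delta^2)$. For any non-negative multipliers, the supremum of that Lagrangian is at least its average over the two contracts, and hence at least this payoff.

For small $\delta$ this exceeds $V^*$. Thus the dual in the original labels has a gap and its Lagrangian has no saddle point, whereas (6) gives $V^*$. The argument is a random perturbation in the spirit of Gauthier and Laroque (2014). □

**Example 2.** [Failure of the first-order approach] Let the noise be Cauchy, so that $q(\varepsilon)=2\varepsilon/(1+\varepsilon^2)$, $I=1/2$ and $Eq(\varepsilon+d)=2d/(4+d^2)$. Let $A=87$. The unique solution of the relaxed problem is $x=3$, $z=8+6q$. By exerting no effort the agent gains $9/2-36/13>0$. So the first-order approach gives the wrong contract and the wrong value. The recursive dual gives the right value and, by Proposition 3, the right contract in the limit. □

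## Appendix A: Proofs

For a density $f$ and a bounded $v$, write $\varphi_v(d)=\int v(\varepsilon+d)f(\varepsilon)\,d\varepsilon$. Call $p$ a *test function* if it is a constant plus a smooth compactly supported function, and $p(0)=0$. The next lemma is a Wiener-type deconvolution.

**Lemma 3.** *Let $f$ be a log-concave density, $p$ a test function and $\delta>0$. There is a bounded $v$ such that $\varphi_v$ is smooth and*
$$
|\varphi_v(d)-\varphi_v(0)-p(d)|\le\delta\min\{d^2,1\}\qquad\text{for all } d.
$$

*Proof.* A log-concave density has exponential tails. Its characteristic function $\hat f$ is therefore real analytic and has isolated zeros. Up to a constant, $p(d)=\int b(\xi)e^{i\xi d}\,d\xi$ with $b$ a Schwartz function. For a compact symmetric set $B$ that contains no zero of $\hat f$, let
$$
v(\varepsilon)=\int_B\frac{b(\xi)}{\hat f(\xi)}e^{i\xi\varepsilon}\,d\xi .
$$
Then $v$ is real and bounded, and $\varphi_v(d)=\int_Bb(\xi)e^{i\xi d}\,d\xi$.

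We can make $\int_{\mathbb R\setminus B}(1+\xi^2)|b(\xi)|\,d\xi$ arbitrarily small. So $\varphi_v$ approximates $p$, up to a constant, uniformly together with two derivatives. The same construction supplies a fixed $v_1$ with $\varphi_{v_1}'(0)\ne0$. Adding a small multiple of $v_1$ makes $\varphi_v'(0)=p'(0)$. The bound follows from Taylor's theorem for $|d|\le1$ and from uniform approximation for $|d|>1$. □

*Proof of Proposition 4.* **Sufficiency.** In a location model, label each output by the quantile of the noise $\varepsilon=\psi(s)-x(e)$. A schedule $v(\varepsilon)$ implements $x$ if and only if
$$
\varphi_v(d)-\varphi_v(0)\le c(x+d)-c(x)\qquad\text{for all } d\in\mathbb R. \tag{9}
$$
These constraints are additive. Now let $c''$ be positive and log-concave. Since $c$ is increasing and bounded below, $c'(-\infty)=0$, so Assumption 1 holds up to an additive constant. By Lemma 1, (9) defines a convex set of pairs $(c'(x),v)$.

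**Necessity.** Fix a relabeling that is additive or convex. Let $K_0(e)$ be the set of schedules for which $e$ maximizes $U(v,\cdot)$, and let $\tilde K_0(e)$ be its relabeled version.

*Step 1: $K(e)$ is non-empty, and $K_0(e)$ spans the hyperplane $\{v:\int v\pi_e=0\}$.*

The first-order condition places $K_0(e)$ in the hyperplane. Conversely, if $v$ lies in the hyperplane, Taylor's theorem and boundedness give
$$
U(v,\hat e)-U(v,e)\le L\min\{(\hat e-e)^2,1\}
$$
for some $L$. Then $v+Lv_e$ and $v_e$ both lie in $K_0(e)$, so $v$ is in its span.

Next choose $v$ with $\int v\pi_e=k'(e)$. Since $k$ is bounded below, the same estimate holds for $U(v,\cdot)-k$, with a possibly different $L$. So $v+Lv_e\in K(e)$.

*Step 2: $\tilde K_0(e)$ does not depend on $e$.*

The cone $K_0(e)$ is the recession cone of the non-empty set $K(e)$. That is, $w\in K_0(e)$ if and only if $v+tw\in K(e)$ for all $t\ge0$, for one (equivalently, every) $v\in K(e)$.

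For an additive relabeling, it follows that $\tilde K_0(e)=\{w:\int m_iw\ge0\text{ for all }i\}$.

For a convex relabeling, take $e_1\ne e$. As $E$ is open, there are $e_2\in E$ and $\omega\in(0,1)$ with $\theta(e)=\omega\theta(e_1)+(1-\omega)\theta(e_2)$. If $v_i\in\tilde K(e_i)$ and $w\in\tilde K_0(e_1)$, then
$$
\omega v_1+(1-\omega)v_2+t\omega w\in\tilde K(e)\qquad\text{for all } t\ge0 .
$$
Thus $\tilde K_0(e_1)\subset\tilde K_0(e)$, and equality follows by symmetry.

*Step 3: the technology has location form.*

By Steps 1 and 2, the functions $q_e\circ\tau_e\in L^1(0,1)$ all annihilate the same hyperplane, so they are proportional. Put $\alpha(e)=\int|\pi_e|\,ds>0$. For a fixed $\tilde q$ and signs $\sigma(e)\in\{-1,1\}$,
$$
q_e\circ\tau_e=\sigma(e)\alpha(e)\tilde q. \tag{10}
$$
The law of $q_e/\alpha(e)$ under $\pi(\cdot|e)$ thus takes at most two values as $e$ varies. It is weakly continuous in $e$, so it is constant. Let $Q$ be its quantile function and $F(\cdot|e)$ the distribution function of output. Since the score is continuous and strictly increasing, so is $Q$, and
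$$
q_e(s)=\alpha(e)Q(F(s|e)).
$$

Because $Q$ has mean zero, $\Gamma(n):=-\int_0^nQ$ is positive on $(0,1)$. Integrating the last display against $\pi$ gives
$$
\partial_eF(s|e)=-\alpha(e)\,\Gamma(F(s|e)).
$$
Let $\Psi$ be a primitive of $1/\Gamma$ and $x$ a primitive of $\alpha$. Then $\Psi(F(s|e))+x(e)$ does not depend on $e$. Call it $\psi(s)$. It is $C^1$ with a positive derivative.

The noise $\varepsilon=\psi(s)-x(e)=\Psi(F(s|e))$ has distribution function $\Psi^{-1}$ for every $e$. The interval $\Psi((0,1))$ equals $\psi(S)-x(e)$ for every $e$, so both it and $\psi(S)$ are $\mathbb R$. The noise has density $f=\Gamma\circ\Psi^{-1}$, and $q:=-f'/f=Q\circ\Psi^{-1}$ is strictly increasing. Hence $f$ is log-concave and Lemma 3 applies.

Finally, $x(e)=\psi(s)-\Psi(F(s|e))$ is $C^2$ in $e$. So $c=k\circ x^{-1}$ is $C^2$ on $X:=x(E)$, with $c'>0$.

*Step 4: $X=\mathbb R$.*

Let $N_e=\psi\circ\tau_e-x(e)$ be the noise associated with a label. By (10), $q\circ N_e=\sigma(e)\tilde q$. Since $q$ is injective, $N_e$ depends on $e$ only through $\sigma(e)$. So there are $e\ne e'$ with $N_e=N_{e'}$ almost everywhere.

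Suppose that $X\ne\mathbb R$. After exchanging $e$ and $e'$ if necessary, $X-x(e')$ contains a point $d_0$ outside the closure of $X-x(e)$. Choose a test function with $p\le-\min\{d^2,1\}$ on $X-x(e)$ and $p(d_0)=2$. Lemma 3, with $\delta=1$, gives a $v$ with
$$
\varphi_v\le\varphi_v(0)\ \text{ on } X-x(e),\qquad\varphi_v(d_0)>\varphi_v(0).
$$
Then $v\circ N_e$ lies in $\tilde K_0(e)$ but not in $\tilde K_0(e')$, which contradicts Step 2.

So the model is a location model. This completes the proof of (i). For the remaining steps, let the relabeling be convex.

*Step 5: effort must be measured by marginal cost.*

By (10) and the agent's first-order condition, every $v\in\tilde K(e)$ satisfies
$$
\int_0^1v\,\tilde q=\sigma(e)\,c'(x(e)).
$$
The left side is linear in $v$. By convexity, the right side is therefore affine in $\theta(e)$. It never vanishes, so $\sigma$ is constant and all the $N_e$ coincide.

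A function on $\mathbb R$ with a positive, nonincreasing derivative is unbounded below. So $c'$ is not constant or decreasing, and must be strictly increasing. We may thus replace $\theta$ by $c'(x)$. The set of pairs $(c'(x),v)$ that satisfy (9) is then convex.

*Step 6: $c''$ is log-concave.*

Define $H$ on the open interval $c'(\mathbb R)$ by $H(c'(x))=c''(x)$. Fix $x_1,x_2\in\mathbb R$ and $\delta>0$, and put $\theta_i=c'(x_i)$. There are test functions $p_i$ such that
$$
p_i(d)=\theta_id+\tfrac12\big(c''(x_i)-4\delta\big)d^2\quad\text{near } 0,
$$
$$
p_i(d)\le c(x_i+d)-c(x_i)-\delta\min\{d^2,1\}\quad\text{for all } d.
$$
Indeed, the quadratic satisfies this inequality near $0$, and a sufficiently negative constant satisfies it everywhere, since $c$ is bounded below. A smooth cutoff joins the two.

Lemma 3 now gives schedules $v_i$ that implement $x_i$ and have $\varphi_{v_i}''(0)\ge H(\theta_i)-6\delta$. For $\omega\in(0,1)$, Step 5 implies that $\omega v_1+(1-\omega)v_2$ implements the effort with marginal cost $\omega\theta_1+(1-\omega)\theta_2$. The agent's second-order condition at that effort gives
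$$
H(\omega\theta_1+(1-\omega)\theta_2)\ge\omega H(\theta_1)+(1-\omega)H(\theta_2)-6\delta .
$$
Since $\delta$ is arbitrary, $H$ is concave. It is non-negative and not identically zero on an open interval, so it is positive.

The continuous function $\log c''(x)=\log H(c'(x))$ has right derivative $H'_+(c'(x))$, which is nonincreasing in $x$. Hence $\log c''$ is concave. □

## References

Azevedo, E. and I. Wolff (2026). Broad validity of the first-order approach in moral hazard. arXiv:2506.18873.

Bloise, G. and P. Siconolfi (2022). A Negishi approach to recursive contracts. *Econometrica 90*, 2821–2855.

Chade, H. and J. Swinkels (2020). The moral hazard problem with high stakes. *Journal of Economic Theory 187*.

Edmans, A. and X. Gabaix (2011). Tractability in incentive contracting. *Review of Financial Studies 24*, 2865–2894.

Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences 39*, 42–47.

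Figalli, A., Y.-H. Kim, and R. McCann (2011). When is multidimensional screening a convex program? *Journal of Economic Theory 146*, 454–478.

Gauthier, S. and G. Laroque (2014). On the value of randomization. *Journal of Economic Theory 151*, 493–507.

Grossman, S. and O. Hart (1983). An analysis of the principal-agent problem. *Econometrica 51*, 7–45.

Jewitt, I. (1988). Justifying the first-order approach to principal-agent problems. *Econometrica 56*, 1177–1190.

Jewitt, I., O. Kadan, and J. Swinkels (2008). Moral hazard with bounded payments. *Journal of Economic Theory 143*, 59–82.

Lindley, D. (1958). Fiducial distributions and Bayes' theorem. *Journal of the Royal Statistical Society B 20*, 102–107.

Marcet, A. and R. Marimon (2019). Recursive contracts. *Econometrica 87*, 1589–1631.

Mele, A. (2014). Repeated moral hazard and recursive Lagrangeans. *Journal of Economic Dynamics and Control 42*, 69–85.

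Messner, M., N. Pavoni, and C. Sleet (2011). On the dual approach to recursive optimization. IGIER Working Paper 423.

Pavoni, N., C. Sleet, and M. Messner (2018). The dual approach to recursive optimization: Theory and examples. *Econometrica 86*, 133–172.

Phelan, C. and R. Townsend (1991). Computing multi-period, information-constrained optima. *Review of Economic Studies 58*, 853–881.

Rogerson, W. (1985). The first-order approach to principal-agent problems. *Econometrica 53*, 1357–1367.

Sannikov, Y. (2008). A continuous-time version of the principal-agent problem. *Review of Economic Studies 75*, 957–984.

Shen, C., F. Kübler, and Z. Zhou (2026). Recursive contracts in non-convex environments. arXiv:2511.20303.
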